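# ON THE MULTIPLIERS OF GLOBAL SOLUTIONS OF THE CELIS–DENNIS–TAPIA SUBPROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Different global solutions of a Celis–Dennis–Tapia (CDT) subproblem can have different Lagrangian multipliers. We determine which subsets of the dual plane occur as the set of all these multipliers, for problems of arbitrary dimension with a strictly feasible point. They are the nonempty finite unions of points and compact arcs of a curve $\lambda=\lambda_{\max}(C-\mu D)$, with $C$ symmetric and $D$ positive semidefinite, that lie in the nonnegative quadrant and obey two rules on collinear points. In particular, the multipliers always lie on a convex curve. They can fill an arc of a hyperbola, but never an arc of an ellipse or a parabola. We also give a counterexample to a theorem of Chen and Yuan on the ordering of the multipliers of local solutions, and prove a sharp replacement.

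**Key words.** trust region subproblem, Lagrangian multipliers, global solutions, hyperbolic polynomials

**AMS subject classifications.** 90C20, 90C26, 15A22

**1. Introduction.** We consider the CDT subproblem [6]

$$\min_{d\in\mathbb R^n}\ \Phi(d)=\tfrac12d^TBd+g^Td \tag{1.1}$$

subject to

$$q_1(d)=\tfrac12(\|d\|^2-\Delta^2)\le0, \tag{1.2}$$

$$q_2(d)=\tfrac12(\|A^Td+c\|^2-\xi^2)\le0, \tag{1.3}$$

where $B$ is symmetric and the norm is Euclidean. We always assume that some point satisfies both constraints strictly. For $\omega=(\lambda,\mu)$ and $q=(q_1,q_2)$, the Lagrangian and its Hessian are

$$L(d,\omega)=\Phi(d)+\omega^Tq(d),\qquad H(\omega)=B+\lambda I+\mu AA^T .$$

A *multiplier* of a feasible point $d$ is a point $\omega\in\mathbb R^2_+$ with $\nabla_dL(d,\omega)=0$ and $\omega^Tq(d)=0$. A feasible point that has a multiplier is a *KKT point*. Let $\Lambda^*$ be the set of all multipliers of all global solutions.

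If $H(\omega)$ is positive semidefinite for some $\omega\in\Lambda^*$, then $\omega$ is a multiplier of every global solution. Otherwise the global solutions need not share a multiplier. We ask: *which subsets of the dual plane can be $\Lambda^*$?* This set is the target of any search in the dual plane. It also governs sensitivity. When the active gradients are independent at every global solution, the derivative of the optimal value with respect to $\frac12(\Delta^2,\xi^2)$ in a direction $\delta$ is $-\max_{\omega\in\Lambda^*}\delta^T\omega$; see Gauvin and Tolle [11].

Yuan [18] showed that the Hessian at a global solution with a unique multiplier has at most one negative eigenvalue. Chen and Yuan [7], whose paper is our starting point, studied the regions $\Omega_0$ and $\Omega_1$ of the quadrant where $H$ has zero and one negative eigenvalues. When the dual function has a unique maximizer, they located a point of $\Lambda^*$ in a region containing at most three connected branches of $\Omega_1$; see also [8]. Later, Ai and Zhang [2] characterized the duality gap, and Bomze and Overton [5] gave optimality conditions based on copositivity. Bienstock [3] proved polynomial solvability, and Sakaue et al. [17] computed the multipliers from a two-parameter eigenvalue problem. These results locate, test, or compute multipliers. We know of no earlier description of the possible shapes of $\Lambda^*$.

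The closest geometric results concern three quadratic forms in at least five variables. If the forms have no common nontrivial real zero and their determinantal curve is smooth, then this curve is hyperbolic; see Agrachev [1] and Blekherman and Dunbar [4], and [9] for related work. This suggested the convexity proved below. It does not apply directly, since our forms may have common zeros, and their curve is singular at every point of $\Lambda^*$ in the open quadrant.

We answer the question completely. Call $f:\mathbb R\to\mathbb R$ an *eigenvalue function* if

$$f(\mu)=\lambda_{\max}(C-\mu D),\qquad D\succeq0, \tag{1.4}$$

for real symmetric matrices $C,D$ of some order. The curves $\lambda=f(\mu)$ are those that bound the regions $\Omega_0$ of CDT problems. We prove that $\Lambda^*$ always consists of finitely many points and arcs of such a curve, although in general it is not the curve of the given problem. Conversely, subject to two rules on collinear points, every nonempty finite union of points and compact arcs of such a curve in $\mathbb R^2_+$ occurs (Theorem 5.5).

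Section 2 collects the known theorems that we use. The necessary conditions are derived in section 3. Section 4 gives a matrix representation of a single arc, from which section 5 builds a problem with prescribed multipliers. Section 6 treats local solutions and corrects Theorem 7.4 of [7]. Section 7 lists some open questions.

**2. Some basic results.** We need four known theorems.

THEOREM 2.1 (Yuan [18]). *Every global solution of* (1.1)–(1.3) *has a multiplier. If its multiplier $\omega$ is unique, then $H(\omega)$ has at most one negative eigenvalue.*

A real polynomial $p(\lambda,\mu)$ of total degree $N$ is *monic* if the coefficient of $\lambda^N$ is 1. Its roots in $\lambda$ are then $O(1+|\mu|)$, and its real factors are monic up to constants. A monic $p$ of positive degree is *hyperbolic* if $p(\cdot,\mu)$ has only real roots for every real $\mu$. We then write $f_p(\mu)$ for the largest root.

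THEOREM 2.2 (Helton and Vinnikov [13]; see [15]). *Every hyperbolic polynomial equals $\det(\lambda I-C+\mu D)$ for some real symmetric $C$ and $D$.*

If $f_p$ is bounded above for $\mu\ge0$, then $D\succeq0$, so $f_p$ is an eigenvalue function. Eigenvalue functions are convex and nonincreasing, and they include all nonincreasing affine functions. Taking direct sums shows that a maximum of finitely many of them is again one.

THEOREM 2.3 (Rellich; see [14, section II.6]). *For real symmetric $C,D$ of order $r$, the eigenvalues $\tau_1(\mu),\dots,\tau_r(\mu)$ of $C-\mu D$, and corresponding real orthonormal eigenvectors $v_1(\mu),\dots,v_r(\mu)$, can be chosen analytic on $\mathbb R$.*

THEOREM 2.4 (see [16, Chapter 6]). *Let a square matrix polynomial $\mathcal H(\mu)$ be positive semidefinite on $\mathbb R$, with $\det\mathcal H\not\equiv0$. Then $\mathcal H(\mu)=R(\mu)^*R(\mu)$ on $\mathbb R$, where $R$ is a square complex matrix polynomial that is invertible for $\operatorname{Im}\mu>0$.*

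**3. Structure of the multiplier set.** In this section we show that $\Lambda^*$ belongs to the following class.

DEFINITION 3.1. *A set $\Lambda\subset\mathbb R^2_+$ is called admissible if*

(a) *$\Lambda=\{(f(\mu),\mu)\mid\mu\in E\}$, where $f$ is an eigenvalue function and $E$ is a nonempty finite union of points and compact intervals;*

(b) *every line that contains three points of $\Lambda$ meets $\Lambda$ in a segment;*

(c) *$\Lambda\cap\{\lambda=0\}$ is convex, possibly empty.*

A *gap* of $E$ is the closure of a bounded component of $\mathbb R\setminus E$.

Let $\Phi^*$ be the optimal value, and put

$$M(\omega)=\frac12\begin{pmatrix}H(\omega)&g+\mu Ac\\(g+\mu Ac)^T&-\lambda\Delta^2-\mu(\xi^2-\|c\|^2)-2\Phi^*\end{pmatrix},\qquad Q=\frac{\partial M}{\partial\lambda}=\frac12\begin{pmatrix}I&0\\0&-\Delta^2\end{pmatrix}.$$

For $x=(d,1)$ we have $x^TM(\omega)x=L(d,\omega)-\Phi^*$, and the first $n$ entries of $M(\omega)x$ are $\frac12\nabla_dL(d,\omega)$. Hence $M(\omega)x=(0,\Phi(d)-\Phi^*)$ whenever $\omega$ is a multiplier of $d$. If $d$ is a global solution, then $\omega\in\mathbb R^2_+$ is a multiplier of $d$ if and only if $M(\omega)x=0$.

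For feasible points $d_i,d_j$, set $x_i=(d_i,1)$ and $K_{ij}(\omega)=x_i^TM(\omega)x_j$. This function is affine, with

$$\nabla K_{ij}=\tfrac12\big(d_i^Td_j-\Delta^2,\ (A^Td_i+c)^T(A^Td_j+c)-\xi^2\big)\le0. \tag{3.1}$$

The first component is negative if $d_i\ne d_j$. If $\omega_i$ is a multiplier of $d_i$, then

$$K_{ij}(\omega_i)=\Phi(d_i)-\Phi^*. \tag{3.2}$$

These two relations are a homogeneous form of the calculation in [7, Lemma 7.2].

LEMMA 3.2. *The set $\Lambda^*$ is nonempty, compact, and semialgebraic. If some global solution has two multipliers, then $\Lambda^*$ is a segment of negative slope.*

*Proof.* Let $d_0$ be strictly feasible and let $d_1$ be a global solution. Both components of $\nabla K_{01}$ are less than a negative constant independent of $d_1$, and $K_{01}(0)$ is bounded. Since $K_{01}$ vanishes at the multipliers of $d_1$, the set $\Lambda^*$ is bounded. It is therefore a projection of a nonempty compact semialgebraic set.

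If $d_1$ has two multipliers, then $M(\omega)x_1=0$ on the line through them. This is the line $K_{01}=0$, which has negative slope, and its part in $\mathbb R^2_+$ lies in $\Lambda^*$. For any other global solution $d_2$, the nonconstant affine function $K_{12}$ vanishes on this line and at the multipliers of $d_2$. So these multipliers lie on the line too. □

Such a segment is admissible. In the next three lemmas we therefore assume that every global solution has exactly one multiplier. Distinct points $\omega_i=(\lambda_i,\mu_i)$ of $\Lambda^*$ then belong to distinct global solutions $d_i$.

LEMMA 3.3. *We have $\Lambda^*=\{(h(\mu),\mu)\mid\mu\in E\}$, where $E$ is a finite union of points and compact intervals, and $h$ is continuous, nonincreasing, and convex on $E$.*

*Proof.* For distinct $\omega_i,\omega_j\in\Lambda^*$, the line through them is $K_{ij}=0$. By (3.1), $\lambda$ is a nonincreasing function of $\mu$ on this line. Together with Lemma 3.2, this gives everything except convexity.

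Suppose that $\mu_1<\mu_2<\mu_3$ and that $\lambda_2$ exceeds the value interpolated linearly from $\omega_1$ and $\omega_3$. Then

$$t_1=K_{23}(\omega_1)>0,\qquad t_2=K_{13}(\omega_2)<0,\qquad t_3=K_{12}(\omega_3)>0.$$

The affine function $t_1t_2K_{12}+t_1t_3K_{13}+t_2t_3K_{23}$ equals $t_1t_2t_3$ at the three noncollinear points $\omega_i$, and hence everywhere. So $x=\sum t_ix_i$ satisfies

$$x^TM(\omega)x=2t_1t_2t_3+\omega^T\sum_{i=1}^3t_i^2q(d_i)\quad\text{for all }\omega. \tag{3.3}$$

In particular $x\ne0$ and $x^TQx\le0$. Thus the last entry of $x$ is nonzero, and $x$ is a multiple of some $(d,1)$. Comparing coefficients in (3.3) gives $q(d)\le0$ and $\Phi(d)<\Phi^*$, a contradiction. □

LEMMA 3.4. *The set $\Lambda^*$ satisfies* (b) *and* (c).

*Proof.* Let $\omega_1\ne\omega_2$ be points of $\Lambda^*$ on the axis $\lambda=0$. Then $K_{12}$ does not depend on $\mu$, so by (3.1) the vectors $A^Td_1+c$ and $A^Td_2+c$ are equal to one vector $s$ of length $\xi$. Hence $K_{11}$, $K_{12}$, and $K_{22}$ vanish on the axis, and every point of $[d_1,d_2]$ is a global solution with $q_2=0$. The equation $Bd+g+\mu As=0$ is affine in $(d,\mu)$, so the multipliers of these solutions fill $[\omega_1,\omega_2]$. This proves (c).

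Now let $\omega_1,\omega_2,\omega_3\in\Lambda^*$ lie on any other line, with $\mu_1<\mu_2<\mu_3$. Both entries of $\omega_2$ are positive. The matrix $M_2=M(\omega_2)$ is congruent to $\operatorname{diag}(H(\omega_2),0)$, so it has at most one negative eigenvalue by Theorem 2.1. It is negative semidefinite on $\operatorname{span}\{x_1,x_3\}$, because $K_{13}(\omega_2)=0$ and $K_{ii}(\omega_2)\le0$. This span therefore contains a nonzero vector annihilated by $M_2$.

By uniqueness of the multipliers, $M_2x_1$ and $M_2x_3$ are nonzero, so each is a multiple of the other. Thus $K_{11}(\omega_2)=K_{33}(\omega_2)=0$, and $q(d_i)=0$ for $i=1,2,3$.

Write the line as $\ell(\omega)=0$, with $\partial\ell/\partial\lambda=1$. We now have $x^TM(\omega)x=\ell(\omega)x^TQx$ on $\operatorname{span}\{x_1,x_2,x_3\}$. The circle through $d_1,d_2,d_3$ lies on the sphere $\|d\|=\Delta$, so all of its points satisfy $L(d,\cdot)\equiv\Phi^*$ and are global solutions. Their multiplier is a bounded function with closed graph, and hence is continuous. It follows that $[\mu_1,\mu_3]\subset E$, and convexity forces $h$ to be affine there. Taking for $\omega_1,\omega_3$ the extreme points of $\Lambda^*$ on the line proves (b). □

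To describe the curved parts of $\Lambda^*$, we use the monic polynomial $P=\det M/\det Q$. Let $\mathcal P$ be the set of monic irreducible real polynomials whose squares divide $P$.

LEMMA 3.5. *Every $p\in\mathcal P$ is hyperbolic, $f_p$ is an eigenvalue function, and $f_p\le h$ on $E$.*

*Proof.* Fix a real $\mu$. Every root of $p(\cdot,\mu)$ is a multiple root of $P(\cdot,\mu)$. Since $\partial_\lambda\det M=\operatorname{tr}(Q\operatorname{adj}M)$, a root of $P(\cdot,\mu)$ is multiple if and only if

$$\dim\operatorname{Null}M\ge2,\quad\text{or}\quad\operatorname{Null}M=\operatorname{span}\{x\}\ \text{ with }\ x^TQx=0. \tag{3.4}$$

Suppose that such a root is not real. In either case of (3.4) there is a complex $x\neq0$ with $Mx=0$ and $x^TQx=0$. The imaginary part of $x^*Mx=0$ gives $x^*Qx=0$. So the form $Q$ vanishes on the span of $\operatorname{Re}x$ and $\operatorname{Im}x$. As $Q$ has signature $(n,1)$, this span is a line, and we may take $x$ real. The imaginary part of $Mx=0$ then gives $Qx=0$, which is impossible. Hence $p$ is hyperbolic.

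Let $d_0$ be strictly feasible. For all large $\lambda$, uniformly in $\mu\ge0$, we have $H(\omega)\succ0$ and $L(d_0,\omega)<\Phi^*$, so $M(\omega)$ is nonsingular. Thus $f_p$ is bounded above for $\mu\ge0$ and is an eigenvalue function.

Finally, let $\omega=(\lambda,\mu)$ be the multiplier of a global solution $d$, let $x=(d,1)$, and suppose that $\lambda'=f_p(\mu)>\lambda$. Every nonzero $x'\in\operatorname{Null}M(\lambda',\mu)$ satisfies $x^TQx'=0$ and is not parallel to $x$. Since $x^TQx\le0$, the signature of $Q$ gives $x'^TQx'>0$. By (3.4), this null space has dimension at least two. On it, the form $M(\omega)$ equals $(\lambda-\lambda')Q$ and is negative definite. This contradicts Theorem 2.1, because $M(\omega)$ is congruent to $\operatorname{diag}(H(\omega),0)$. □

THEOREM 3.6. *The set $\Lambda^*$ is admissible.*

*Proof.* We may assume that the multipliers are unique, and only (a) remains. At a point of $\Lambda^*$ with $\lambda>0$, the solution satisfies $x^TQx=q_1(d)=0$. By (3.4), $\lambda$ is then a multiple root of $P(\cdot,\mu)$.

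The product of the nonrepeated irreducible factors of $P$ has multiple roots in $\lambda$ for only finitely many $\mu$. So all but finitely many points of $\Lambda^*$ with $\lambda>0$ lie on the curves $p=0$, $p\in\mathcal P$. Taking limits, so does every nonisolated point with $\lambda>0$. At such a point $\lambda\le f_p(\mu)\le h(\mu)=\lambda$.

Let $f$ be the maximum of the functions $f_p$, the affine interpolants of $h$ across the gaps of $E$, and the constant $\min h$. Each of these is an eigenvalue function that does not exceed $h$ on $E$. The last two kinds account for the isolated points and the points with $\lambda=0$. Hence $f=h$ on $E$. □

**4. Representation of an arc.** The converse needs two lemmas. The first is a realization result of a known type. Its proof adapts the argument of Grinshpan, Kaliuzhnyi-Verbovetskyi, Vinnikov, and Woerdeman [12, section 4]. Matrices of order zero are allowed.

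LEMMA 4.1. *Let $F=p_2/p_1$, where $p_1$ is monic and $p_2$ is a real polynomial of smaller total degree. Suppose that, for all but finitely many real $\mu$, the poles of $F(\cdot,\mu)$ are real and simple and have positive residues. Then*

$$F(\lambda,\mu)=u^T(\lambda I-C'+\mu D')^{-1}u$$

*for a real vector $u$ and real symmetric matrices $C',D'$. For all but finitely many real $\mu$, the eigenvalues of $C'-\mu D'$ are exactly these poles.*

*Proof.* We may assume that $F\ne0$ and that $p_1,p_2$ are coprime. Let $N=\deg p_1$. Outside a finite set of real $\mu$ we have $F=\sum_{i=1}^N\gamma_i/(\lambda-\nu_i)$, with distinct real $\nu_i$ and $\gamma_i>0$. The moments $s_j=\sum_i\gamma_i\nu_i^j$ are the coefficients of $F$ at $\lambda=\infty$. They are polynomials in $\mu$, and $s_0$ is constant.

Let $V=(\nu_i^{j})_{1\le i\le N,\,0\le j<N}$, and let $Y(\mu)$ be the companion matrix of $p_1$, so that $VY=\operatorname{diag}(\nu_i)V$. The matrix polynomial $\mathcal H=(s_{i+j})_{0\le i,j<N}=V^T\operatorname{diag}(\gamma_i)V$ is positive definite outside the finite set. Moreover, $\mathcal HY$ is symmetric and $F=e_1^T\mathcal H(\lambda I-Y)^{-1}e_1$.

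Write $\mathcal H=R^*R$ as in Theorem 2.4. The rational matrix $X=RYR^{-1}$ is Hermitian on the real line and has no poles in the upper half-plane. By reflection it has none in the lower half-plane. On the real line $\|X\|=\max|\nu_i|=O(1+|\mu|)$, so $X$ is a polynomial of degree at most one. The polynomial vector $u=Re_1$ has constant norm $\sqrt{s_0}$ on $\mathbb R$, so it is constant. Now $F=u^*(\lambda I-X)^{-1}u$, and identifying $\mathbb C^N$ with $\mathbb R^{2N}$ gives real data. □

Given an eigenvalue function $f$ and an interval $[\alpha,\beta]$, define

$$w=\beta-\alpha,\qquad\kappa=\frac{f(\alpha)-f(\beta)}w,\qquad\ell(\omega)=\lambda-f(\alpha)+\kappa(\mu-\alpha),\qquad\pi(\mu)=(\mu-\alpha)(\beta-\mu). \tag{4.1}$$

Thus $\ell=0$ is the line through the ends of the arc.

LEMMA 4.2. *Let $f$ be given by* (1.4)*, and suppose that on $[\alpha,\beta]$ it agrees with one of the analytic eigenvalues of Theorem* 2.3. *Then there are a real vector $u$ and a real symmetric pencil $S(\omega)=\lambda I-C'+\mu D'$ with the following properties, where*

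$$W(\omega)=\begin{pmatrix}-\ell(\omega)/\pi(\mu)&u^T\\u&S(\omega)\end{pmatrix}.$$

(i) *$W(\omega)\succ0$ if $\mu\notin[\alpha,\beta]$ and $\lambda>f(\mu)$.*

(ii) *For all but finitely many $\mu\in(\alpha,\beta)$, at $\omega=(f(\mu),\mu)$ we have*

$$S\succ0,\qquad\ell+\pi u^TS^{-1}u=0,\qquad\pi\|S^{-1}u\|^2<1.$$

*In particular, $W\succeq0$ there.*

(iii) $\begin{pmatrix}\kappa&u^T\\u&D'\end{pmatrix}\succeq0.$

*Proof.* Let $f=\tau_1$ on $[\alpha,\beta]$, and put $\tilde S(\omega)=\lambda I-C+\mu D$ and $p=\det\tilde S$. For $2\le j\le r$ define

$$\rho_j(\mu)=-\frac{\pi(\mu)}w\int_\alpha^\beta\left(\frac{v_j(\mu)^Tv_1(t)}{\mu-t}\right)^2dt. \tag{4.2}$$

The numerator vanishes at $\mu=t$, so $\rho_j$ is analytic on $\mathbb R$. Set

$$\rho_1=1-\sum_{j\ge2}\rho_j,\qquad G(\lambda,\mu)=\sum_{j=1}^r\frac{\rho_j(\mu)}{\lambda-\tau_j(\mu)}.$$

If $\mu\notin[\alpha,\beta]$, then $\int_\alpha^\beta(\mu-t)^{-2}dt=-w/\pi(\mu)$, so (4.2) also holds for $j=1$. For such $\mu$,

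$$pG=-\frac\pi w\int_\alpha^\beta\frac{\eta(\lambda,\mu,t)}{(\mu-t)^2}\,dt,\qquad\eta=v_1(t)^T\operatorname{adj}\tilde S(\lambda,\mu)\,v_1(t). \tag{4.3}$$

We first show that $G$ is rational. Let $\eta_0(\lambda,t)=\eta(\lambda,t,t)=\prod_{j\ge2}(\lambda-\tau_j(t))$. The vector $v_1(t)$ is an eigenvector of $\operatorname{adj}\tilde S(\lambda,t)$ and is orthogonal to $v_1'(t)$. Hence $\partial_t\eta=0$ at $\mu=t$, and so $\partial_\mu\eta=\partial_t\eta_0$ there. Taylor expansion in $\mu$ gives

$$\frac{\eta}{(\mu-t)^2}=\frac\partial{\partial t}\left(\frac{\eta_0}{\mu-t}\right)+\eta_2,$$

where $\eta_2$ is a polynomial in $(\lambda,\mu)$ of degree at most $r-3$ with coefficients analytic in $t$. By (4.3), $pG$ equals

$$p_1=\frac{(\mu-\alpha)\eta_0(\lambda,\beta)+(\beta-\mu)\eta_0(\lambda,\alpha)}w-\frac\pi w\int_\alpha^\beta\eta_2\,dt.$$

The identity $pG=p_1$ extends to all real $\mu$ by analyticity. The terms in $\mu\lambda^{r-1}$ cancel, so $p_1$ is monic of degree $r-1$. Also $\ell p_1=p$ when $\mu=\alpha$ or $\mu=\beta$. Therefore $p=\ell p_1+\pi p_2$ with $\deg p_2\le r-2$, and $F=p_2/p_1$ satisfies

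$$\ell+\pi F=1/G. \tag{4.4}$$

Next we locate the poles of $F(\cdot,\mu)$. Recall that a nonconstant real function $\gamma_0+\sum\gamma_j/(\lambda-\tau_j)$ with $\gamma_j\ge0$ has only real zeros, and its derivative at each zero is negative.

If $\mu\notin[\alpha,\beta]$, then $\pi<0$ and all $\rho_j\ge0$. The zeros of $G$ are less than $f(\mu)$, and $1/G$ has negative residues at them.

If $\mu\in(\alpha,\beta)$, then $\pi>0$ and $\rho_j\le0$ for $j\ge2$. In this case

$$\frac1G=\frac{\lambda-f(\mu)}{J(\lambda)},\qquad J(\lambda)=1+\sum_{j\ge2}\frac{\rho_j(\tau_j-\tau_1)}{\lambda-\tau_j}. \tag{4.5}$$

The numerators in the sum are nonnegative and vanish if $\tau_j=\tau_1$. So $J$ is finite and at least 1 on $[f(\mu),\infty)$. At a zero $\nu$ of $J$, the residue of $1/G$ is $(\nu-f(\mu))/J'(\nu)>0$.

In both cases, (4.4) shows that the poles of $F(\cdot,\mu)$ are real, simple, and less than $f(\mu)$, with positive residues. Lemma 4.1 gives $F=u^TS^{-1}u$, with $S(f(\mu),\mu)\succ0$ for all but finitely many $\mu$. By continuity, $S(\omega)\succ0$ whenever $\lambda>f(\mu)$.

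The Schur complement of $S$ in $W$ is $-1/(\pi G)$, which proves (i). For (ii), evaluate (4.4) and its $\lambda$-derivative at $\lambda=f(\mu)$, using (4.5). The derivative gives $1-\pi\|S^{-1}u\|^2=1/J>0$. For (iii), fix $\lambda>f(\beta)$, multiply the first row and column of $W$ by $\sqrt{-\pi}$, divide by $\mu$, and let $\mu\to+\infty$ in (i). □

**5. Problems with prescribed multipliers.** Let $\Lambda$ be admissible, with $f$ and $E$ as in Definition 3.1, and put $a=\min E$, $b=\max E$. We allow a constant term in $\Phi$, since it does not affect $\Lambda^*$.

LEMMA 5.1. *If $\Lambda$ lies on a line, then $\Lambda=\Lambda^*$ for a problem with $n\le3$.*

*Proof.* Write the line as $\lambda+\kappa\mu=\gamma$ with $\kappa,\gamma\ge0$, taking $\kappa=0$ if $\Lambda$ is a point. By (b) and (c), $\Lambda$ is a possibly degenerate segment, or else it has two points and $\gamma>0$. Take $d=(s,t,z)$ in the first case and $d=(s,t)$ in the second. With $\theta=\frac12(a+b+(b-a)s)$, let

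$$q_1=\tfrac12(\|d\|^2-1),\qquad q_2=\kappa q_1+\tfrac12((t-1)^2-1),\qquad\Phi=-\gamma q_1+t\theta+\tfrac12t^2.$$

This is a CDT problem, and $d=\frac12e_2$ is strictly feasible. For feasible $d$, the point $\omega=(\gamma-\kappa\theta,\theta)$ is nonnegative, and

$$\Phi(d)\ge L(d,\omega)=\tfrac12(1+\theta)t^2.$$

So the global solutions are the points of the unit ball with $t=0$ and $\gamma q_1=0$. At each of them $\omega$ is a multiplier, and it is the only one because the active gradients are independent. These multipliers form $\Lambda$. □

Now suppose that $\Lambda$ does not lie on a line, so that $a<b$ and $f(a)>f(b)$. Choose points $a=\mu_0<\dots<\mu_k=b$ of $E$ such that each $I_j=[\mu_{j-1},\mu_j]$ is either a gap or *filled*. Here filled means that $I_j\subset E$ and $f$ agrees on $I_j$ with one analytic eigenvalue. Such a choice exists because distinct analytic eigenvalues meet only finitely often in $[a,b]$. Put $\lambda_j=f(\mu_j)$. Let $w_j,\kappa_j,\ell_j,\pi_j$ be the quantities (4.1) for $I_j$, and let $\ell_0,\pi_0$ be those for $[a,b]$.

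For a filled $I_j$, choose a monic irreducible factor of $\det(\lambda I-C+\mu D)$ that vanishes on the arc over $I_j$. Its largest root $f_j$ satisfies $f_j\le f$, with equality on $I_j$. By Theorem 2.2, this factor is the determinant of a pencil $\tilde S_j(\omega)=\lambda I-C_j+\mu D_j$ with $D_j\succeq0$. By analyticity, $f_j$ agrees on $I_j$ with one analytic eigenvalue of $C_j-\mu D_j$. Lemma 4.2, applied to $f_j$, supplies $u_j$, $S_j$, $D_j'$, and $W_j$.

For a gap $I_j$, let $f_j$ be the affine interpolant of $f$ at its ends. Let $u_j,S_j,\tilde S_j$ have order zero, and put $W_j=-\ell_j/\pi_j$. The conclusions of Lemma 4.2 then hold trivially.

On $[a,b]$, the function $\bar f=\max_jf_j$ is convex, nonincreasing, and nonnegative. It equals $f_j$ on $I_j$ and $f$ on $E$. Write $\omega(t)=(\bar f(t),t)$.

The unknown $d$ consists of scalars $\zeta_1,\dots,\zeta_k$ and vectors $z_j,\tilde z_j$ of the orders of $S_j,\tilde S_j$. Put $\zeta_0=-1$, $\zeta_{k+1}=1$, and

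$$\theta=\theta(d)=\tfrac12\Big(a+b-\sum_{j=1}^kw_j\zeta_j\Big),$$

$$y_0(\mu)=\theta-\mu,\qquad y_{i+1}(\mu)=y_i(\mu)+(\zeta_{i+1}-\zeta_i)(\mu-\mu_i),\quad0\le i\le k. \tag{5.1}$$

Then $y_i$ has slope $\zeta_i$, and $y_{k+1}(\mu)=\mu-\theta$. We define the problem through its Lagrangian:

$$\begin{aligned}2L(d,\omega)={}&-\sum_{i=0}^k(\lambda-\lambda_i)(\zeta_{i+1}-\zeta_i)\big(y_i(\mu)+y_{i+1}(\mu)\big)\\&+\sum_{j=1}^kw_j\big(2y_j(\mu)u_j^Tz_j+z_j^TS_j(\omega)z_j+\tilde z_j^T\tilde S_j(\omega)\tilde z_j\big).\end{aligned} \tag{5.2}$$

LEMMA 5.2. *For $\mu\notin\{\mu_0,\dots,\mu_k\}$,*

$$2L=\sum_{j=1}^kw_j\left[\begin{pmatrix}y_j(\mu)\\z_j\end{pmatrix}^TW_j(\omega)\begin{pmatrix}y_j(\mu)\\z_j\end{pmatrix}+\tilde z_j^T\tilde S_j(\omega)\tilde z_j\right]+(b-a)\frac{\ell_0(\omega)}{\pi_0(\mu)}(\mu-\theta)^2. \tag{5.3}$$

*After a scaling of the unknowns, $L$ is the Lagrangian of a CDT problem with $c=0$ for which $d=0$ is strictly feasible.*

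*Proof.* With $\sigma_i=(\lambda-\lambda_i)/(\mu-\mu_i)$, the first line of (5.2) is $-\sum\sigma_i(y_{i+1}^2-y_i^2)$. We have $\sigma_j-\sigma_{j-1}=-w_j\ell_j/\pi_j$ and $\sigma_0-\sigma_k=(b-a)\ell_0/\pi_0$. Summation by parts gives (5.3).

By (5.2), $L$ is quadratic in $d$ and affine in each of $\lambda$ and $\mu$. The coefficient of $\lambda\mu$ in $2L$ is $-\sum(\zeta_{i+1}^2-\zeta_i^2)=0$. So $L=\Phi+\lambda q_1+\mu q_2$ for quadratic functions $\Phi,q_1,q_2$. Differentiating (5.3) in $\lambda$ and letting $\mu\to\infty$, we find

$$2q_1=\sum_jw_j\big(\zeta_j^2+\|z_j\|^2+\|\tilde z_j\|^2\big)-(b-a). \tag{5.4}$$

Differentiating (5.2) in $\mu$, we find

$$2q_2=\sum_jw_j\big(\kappa_j\zeta_j^2+2\zeta_ju_j^Tz_j+z_j^TD_j'z_j+\tilde z_j^TD_j\tilde z_j\big)-(f(a)-f(b)). \tag{5.5}$$

The quadratic form in (5.5) is positive semidefinite by Lemma 4.2(iii). Scaling the $j$th group of unknowns by $\sqrt{w_j}$ gives (1.2)–(1.3), with $\Delta^2=b-a>0$ and $\xi^2=f(a)-f(b)>0$. □

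LEMMA 5.3. *For this problem, $\Phi^*=0$ and $\Lambda\subset\Lambda^*$.*

*Proof.* We first show that

$$L\big(d,\omega(\theta(d))\big)\ge0\quad\text{whenever }a\le\theta(d)\le b. \tag{5.6}$$

At $\mu=\theta$ the last term of (5.3) vanishes. If $\theta$ avoids a finite set, the other terms are nonnegative by Lemma 4.2 and the inequalities $\bar f\ge f_j$. Continuity gives (5.6).

By (5.4) and the Cauchy–Schwarz inequality, every feasible $d$ has $a\le\theta\le b$. Hence

$$\Phi(d)\ge L(d,\omega(\theta))\ge0\quad\text{for all feasible }d. \tag{5.7}$$

For $0\le j\le k$, let $d^{(j)}$ have $\zeta_i=-1$ for $i\le j$, $\zeta_i=1$ for $i>j$, and all $z_i,\tilde z_i$ zero. There $q=0$, $\theta=\mu_j$, and $y_i(\mu_j)=0$ for all $i$. At $\omega=\omega(\mu_j)$, each term of (5.2) vanishes at $d^{(j)}$ together with its gradient. So $\Phi^*=0$, and $d^{(j)}$ is a global solution with multiplier $\omega(\mu_j)$.

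Now let $t$ be interior to a filled $I_j$ and outside the exceptional set of Lemma 4.2(ii). Take $\zeta_i=-1$ for $i<j$, $\zeta_i=1$ for $i>j$, and $\zeta_j\in(-1,1)$ such that $\theta=t$. By (5.1), $y_i(t)=0$ for $i\ne j$, while

$$y_j(t)=(1+\zeta_j)(t-\mu_{j-1})=(1-\zeta_j)(\mu_j-t).$$

Thus $y_j(t)^2=(1-\zeta_j^2)\pi_j(t)$. Let $v(t)$ be an analytic unit null vector of $\tilde S_j(\omega(t))$. For $s\in\mathbb R$ put

$$z_j=-y_j(t)S_j(\omega(t))^{-1}u_j,\qquad\tilde z_j=s\,v(t),$$

and let the other $z_i,\tilde z_i$ be zero. Call this point $d(t,s)$. At $\omega(t)$, each quadratic form in (5.3) is evaluated at a vector annihilated by its matrix. So $L=0$ and $\nabla_dL=0$ at $(d(t,s),\omega(t))$.

Differentiating $L(d(t,s),\omega(t))=0$ in $t$ gives $f'(t)q_1+q_2=0$ at $d(t,s)$. By (5.4),

$$2q_1=w_j\Big(s^2-(1-\zeta_j^2)\big(1-\pi_j\|S_j^{-1}u_j\|^2\big)\Big).$$

By Lemma 4.2(ii), this vanishes for some real $s$. Then $q_2=0$ as well, and $d(t,s)$ is a global solution with multiplier $\omega(t)$. Since $\Lambda^*$ is closed, it contains $\Lambda$. □

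LEMMA 5.4. *For this problem, $\Lambda^*\subset\Lambda$.*

*Proof.* Since $\Lambda^*$ contains $\Lambda$, it is not a segment. By Lemma 3.2, each global solution $d$ has just one multiplier. We show that it is $\omega(\theta)$ and that $\theta\in E$, where $\theta=\theta(d)$.

If $\theta=a$ or $\theta=b$, equality in the Cauchy–Schwarz inequality gives $d=d^{(0)}$ or $d=d^{(k)}$, and we are done. Let $a<\theta<b$. Equality in (5.7) gives $q_2(d)=0$ and $\bar f(\theta)q_1(d)=0$. It also shows that $d$ is an unconstrained local minimizer of the function in (5.6). Hence, for every direction $e$,

$$\nabla_dL(d,\omega(\theta))^Te+\bar f'(\theta;\nabla\theta^Te)\,q_1(d)\ge0,$$

where $\bar f'(\theta;\cdot)$ is the directional derivative. The second term is nonpositive: if $q_1(d)<0$, then $\bar f(\theta)=0$ is the minimum of $\bar f$. So $\nabla_dL(d,\omega(\theta))=0$, and $\omega(\theta)$ is the multiplier of $d$.

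Suppose that $\theta$ is interior to a gap $I_j$. By (c), $\bar f(\theta)>0$, so $q_1(d)=0$. We claim that $f_i(\theta)<\bar f(\theta)$ for $i\ne j$. Otherwise the convex function $f_i\le\bar f$ would agree with the affine function $f_j$ on $I_j$. It would then agree with $f_j$ everywhere, by irreducibility if $I_i$ is filled. The line $\ell_j=0$ would contain the points of $\Lambda$ over the ends of both $I_i$ and $I_j$, and (b) would give $I_j\subset E$. This proves the claim.

Consequently $W_i$ and $\tilde S_i$ are positive definite at $\omega(\theta)$ for $i\ne j$, while $W_j=0$ there. By (5.3), all $z_i,\tilde z_i$ vanish, and $y_i(\theta)=0$ for $i\ne j$. Now (5.1) gives $\zeta_i=-1$ for $i<j$ and $\zeta_i=1$ for $i>j$. As $\theta$ is interior to $I_j$, we have $|\zeta_j|<1$. Then $q_1(d)<0$ by (5.4), a contradiction. □

Combining Theorem 3.6 with Lemmas 5.1–5.4, we obtain the main result.

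THEOREM 5.5. *A set $\Lambda\subset\mathbb R^2_+$ is the set of all multipliers of the global solutions of some CDT problem with a strictly feasible point if and only if it is admissible. If such a set does not lie on a line, the problem can be chosen with $c=0$.*

COROLLARY 5.6. (i) *Points $(\lambda_i,\mu_i)$ of the open quadrant with $\mu_0<\dots<\mu_k$ form the set $\Lambda^*$ of some problem if and only if the slopes $(\lambda_i-\lambda_{i-1})/(\mu_i-\mu_{i-1})$ are nonpositive and strictly increasing. For $k\ge2$ one can take $n=k$.*

(ii) *The set $\Lambda^*$ never contains an arc of an ellipse or a parabola.*

*Proof.* In (i), necessity follows from (a) and (b). For sufficiency, let $f$ be the maximum of the affine functions through consecutive points, or a constant if $k=0$. Every $I_j$ is a gap, so for $k\ge2$ the only unknowns are $\zeta_1,\dots,\zeta_k$.

In (ii), an irreducible conic with an arc in $\Lambda^*$ divides $\det(\lambda I-C+\mu D)$, so it is given by a hyperbolic polynomial. Its discriminant in $\lambda$ is nonnegative on $\mathbb R$ and is not a square. The discriminant is therefore quadratic with positive leading coefficient, and the conic is a hyperbola. □

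*Example* 5.7. Let $f$ be the larger root of $\lambda(\lambda+2\mu-4)=3$, and let $E=[1,3]$. Here

$$\ell=\lambda+\mu-4,\qquad S=\lambda+\mu,\qquad u=1,\qquad\tilde S=\begin{pmatrix}\lambda&\sqrt3\\\sqrt3&\lambda+2\mu-4\end{pmatrix}.$$

After dividing $L$ by 2 and dropping a constant, the construction gives the following problem in $d=(\zeta,z,s,t)$:

$$\min\ z-2\zeta^2-2\zeta z+\sqrt3\,st-2t^2\quad\text{subject to}\quad\|d\|^2\le1,\quad(\zeta+z)^2+2t^2\le1.$$

Its optimal value is $-2$, and $\Lambda^*$ is the arc of the hyperbola from $(3,1)$ to $(1,3)$. The Hessian has exactly one negative eigenvalue along this arc, so the arc lies in a single branch of $\Omega_1$.

**6. Multipliers of local solutions.** By Lemma 3.3, the multipliers of global solutions lie on a nonincreasing curve. Theorem 7.4 of [7] asserts a similar property for local solutions. It states that two of them cannot have $\lambda_1>\lambda_2>0$ and $\mu_1\ge\mu_2>0$ if both Hessians are nonsingular with exactly one negative eigenvalue. The following example contradicts that statement.

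*Example* 6.1. Let

$$B=\begin{pmatrix}-2&-14\\-14&-189\end{pmatrix},\quad g=\begin{pmatrix}75\\1011\end{pmatrix},\quad A=\begin{pmatrix}0\\1\end{pmatrix},\quad c=-6,\quad\Delta^2=50,\quad\xi=1.$$

Substitution verifies the following KKT points.

| $d$ | $(\lambda,\mu)$ | $\det H(\lambda,\mu)$ |
|---|---|---|
| $(1,7)$ | $(25,151)$ | $-495$ |
| $(-5,5)$ | $(3,151)$ | $-231$ |
| $(5,5)$ | $(1,1)$ | $-9$ |

At each point both constraints are active, their gradients span $\mathbb R^2$, and both multipliers are positive. So all three are strict local solutions. Each Hessian is nonsingular with exactly one negative eigenvalue.

We now show that three is the maximum, and that a weak form of convexity also survives. Let $d_1,\dots,d_k$ be distinct KKT points with multipliers $\omega_i$, and put $\varphi_i=\Phi(d_i)-\Phi^*$. By (3.2),

$$\Gamma^l_{ij}:=\tfrac12(d_i-d_l)^TH(\omega_l)(d_j-d_l)=K_{ij}(\omega_l)-\varphi_l,\qquad\Gamma^l_{ii}\le\varphi_i-\varphi_l. \tag{6.1}$$

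LEMMA 6.2. *Suppose that $H(\omega_l)$ has at most one negative eigenvalue, and let $i,j,r$ be distinct.*

(i) *If $\varphi_i\le\varphi_j\le\varphi_l$ and $K_{ij}(\omega_l)>\varphi_j$, then $\Gamma^l_{ij}>0$.*

(ii) *If $\varphi_i,\varphi_j,\varphi_r\le\varphi_l$, then $\Gamma^l_{ij}\Gamma^l_{jr}\Gamma^l_{ir}\le0$.*

*Proof.* Every principal submatrix of $\Gamma=\Gamma^l$ has at most one negative eigenvalue. In (i), we have $\Gamma_{ii},\Gamma_{jj}\le\varphi_j-\varphi_l<\Gamma_{ij}$. If $\Gamma_{ij}\le0$, the submatrix on $i,j$ is negative definite, which is impossible.

In (ii), the diagonal entries are nonpositive, so $\Gamma_{ij}^2\ge\Gamma_{ii}\Gamma_{jj}$. The determinant of the submatrix on $i,j,r$ is then at least $2\Gamma_{ij}\Gamma_{jr}\Gamma_{ir}$. This submatrix is not positive definite, so a positive determinant would give it two negative eigenvalues. □

THEOREM 6.3. *Let $d_1,\dots,d_k$ be distinct KKT points, and let each $H(\omega_i)$ have at most one negative eigenvalue.*

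(i) *If $\lambda_1>\dots>\lambda_k$ and $\mu_1\ge\dots\ge\mu_k$, then $k\le3$. This bound is attained by strict local solutions.*

(ii) *If $\mu_1<\dots<\mu_k$ and $\lambda_i=\chi(\mu_i)$ for a strictly concave function $\chi$, then $k\le6$.*

*Proof.* In (i), suppose that $k\ge4$. For $i<j$, relations (3.1) and (3.2) give $\varphi_i=K_{ij}(\omega_i)<K_{ij}(\omega_j)=\varphi_j$. They also give $K_{ij}(\omega_4)>\varphi_j$ for $i<j\le3$. So $\Gamma^4_{12}$, $\Gamma^4_{13}$, and $\Gamma^4_{23}$ are positive by Lemma 6.2(i), contradicting Lemma 6.2(ii). Example 6.1 has $k=3$.

In (ii), the function $K_{ij}(\chi(\mu),\mu)$ is strictly convex for $i\ne j$. Hence, by Lemma 6.2(i),

$$\Gamma^l_{ij}>0\quad\text{if }i<j<l\text{ and }\varphi_i\le\varphi_j\le\varphi_l. \tag{6.2}$$

Suppose that such a triple has $l<k$. If $\varphi_l\le\varphi_k$, then (6.2) makes $\Gamma^k_{ij}$, $\Gamma^k_{il}$, and $\Gamma^k_{jl}$ positive. If $\varphi_k<\varphi_l$, strict convexity gives $K_{ik}(\omega_l)<\max\{\varphi_i,\varphi_k\}\le\varphi_l$. Then $\Gamma^l_{ik}<0$, and likewise $\Gamma^l_{jk}<0$, while $\Gamma^l_{ij}>0$. Both cases contradict Lemma 6.2(ii).

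Thus $\varphi_1,\dots,\varphi_{k-1}$ has no nondecreasing subsequence of length three. Reversing the order, $\varphi_2,\dots,\varphi_k$ has no nonincreasing one. Any five numbers contain a monotone subsequence of length three [10], so $k-2\le4$. □

**7. Conclusions and future work.** For CDT problems with a strictly feasible point, Theorem 5.5 describes all the possible sets of multipliers of global solutions. Even when these multipliers lie in $\Omega_1$, they follow a convex curve of the kind that bounds $\Omega_0$, and the only further restrictions concern collinear points and the finiteness of the number of pieces.

The theorem leaves the dimension free, and we have not determined the least $n$ needed for a given admissible set. For local solutions we have only necessary conditions, and we do not know whether the bound in Theorem 6.3(ii) is attained. It would also be useful to know whether the convexity of Lemma 3.3 can speed up a search in the dual plane.
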